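# AN ELEMENTARY PROOF OF EDELMAN'S THEOREM ON ESTIMATING THE MIXING DISTRIBUTION FOR A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Edelman (1988) showed that the empirical distribution function of the means of $n$ independent normal variables with variance 1 can be estimated by minimum distance with mean integrated squared error $O(1/\sqrt{\log n})$, whatever the means may be. A short proof of this theorem is given, with the same estimator, rate and uniformity. No Fourier analysis is used: the deconvolution is done by repeatedly squaring one instance of Schwarz's inequality. The same device gives mean squared error $O(n^{-\alpha})$, for every $\alpha<1$, for the marginal density and its derivatives. Asymptotic optimality in the compound decision problem follows when the true and fitted means are confined to a fixed bounded interval.

*AMS subject classifications.* Primary 62C12; secondary 62C25.

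*Key words and phrases.* Deconvolution, minimum distance estimation, logarithmic convexity, compound decision theory.

## 1. Introduction.

The following question goes back to Robbins (1956):

> If $X_1,\ldots,X_n$ are independent normal variables with variance 1 and unknown means $\theta_1,\ldots,\theta_n$, can the distribution of the means be recovered from the observations?

When the means are a random sample, consistent estimates are provided by maximum likelihood [Kiefer and Wolfowitz (1956)] and by minimum distance [Robbins (1964)]. The main theorem of Edelman (1988), his Theorem 1, assumes nothing about the means. He fits an equally weighted mixture of $n$ normal distributions to the empirical distribution function by least squares, and shows that the resulting mixing distribution has mean integrated squared error $O(1/\sqrt{\log n})$. His proof passes to characteristic functions by Plancherel's identity, separates high from low frequencies, bounds each part and transforms back. It is the only earlier proof of this theorem that I know.

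Fourier methods also underlie the later rates of Zhang (1990) for kernel estimators, and the Wasserstein inequalities of Nguyen (2013), which assume bounded support or moments. Kaiser (2025) studies deconvolution without transforms by means of Neumann sums, which lead to different estimators. For the estimation of the means themselves, Jiang and Zhang (2009) obtain compound risk bounds for maximum likelihood, and Chen and Wu (2026) find the optimal empirical Bayes regret for compactly supported priors.

The proof given here rests on two observations. A little normal smoothing hardly changes a difference of distribution functions. And if smoothing with variance $s$ preserves a fraction $\rho$ of the $L^2$ norm of a function, then smoothing with variance $2s$ preserves at least the fraction $\rho^2$. So an appreciable error in the mixing distribution remains visible at variance 1, where the data can detect it.

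The second observation is classical. It is the midpoint case of logarithmic convexity for the heat equation; see Agmon and Nirenberg (1963), Miller (1975) and Payne (1975). Logarithmic stability estimates for regular initial data are also familiar in that subject [for example, Li, Yamamoto and Zou (2009)]. The compactness argument for existence and the variance bound (4) below are Edelman's, and both are proved here in full. The contribution of this note is to show that the midpoint inequality can replace all of the Fourier analysis in his proof.

## 2. Three convergence theorems.

Theorem 1 is the main result. Theorems 2 and 3 show that the applications to density estimation and compound decisions can be obtained just as directly.

Let $X_j$ be independent $N(\theta_j,1)$ variables, $j=1,\ldots,n$, with $\theta\in R^n$ fixed. Write $E_n$ and $G_n$ for the empirical distribution functions of the observations and of the means. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, $\phi_s$ the $N(0,s)$ density, and $\|\cdot\|$ the norm of $L^2(R)$. For $a\in R^n$ put

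$$F_a(x)=\frac1n\sum_{j=1}^n\Phi(x-a_j).$$

The function $q(x)=|1_{\{x\ge0\}}-\Phi(x)|=\Phi(-|x|)$ satisfies $\int q^2\le\int q=\int|x|\phi(x)\,dx\le1$.

**THEOREM 1.** *For every sample, $\|F_a-E_n\|$ attains its minimum over $a\in R^n$. Let $\tilde\theta$ be any minimizer and $\tilde G_n$ the empirical distribution function of its coordinates. Then for all $n\ge8$ and all $\theta\in R^n$,*

$$E\|\tilde G_n-G_n\|^2\le\frac{32}{\sqrt{\log n}}+\frac4{n^{0.3}}.$$

*In particular, the left side tends to $0$ as $n\to\infty$, uniformly in the means.*

PROOF. The criterion is finite because $F_a-E_n$ has normal tails, and continuous because $\|F_a-F_b\|^2\le\int|F_a-F_b|\le\max_j|a_j-b_j|$. If some $a_j$ lies outside the range of the data, then $|F_a-E_n|\ge1/(2n)$ between $a_j$ and that range. Hence the criterion tends to infinity with $\max_j|a_j|$, and a minimizer exists.

Put $D=\tilde G_n-G_n$ and $D_s=D*\phi_s$. Then $D$ is bounded with compact support, and $D_1=F_{\tilde\theta}-F_\theta$. Convolving a unit step at $b$ with $\phi_s$ changes it in absolute value by $q((x-b)/\sqrt s)$, which has norm at most $s^{1/4}$. Since $D$ is a sum of $2n$ steps of height $\pm1/n$,

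$$\|D-D_s\|\le2s^{1/4}.\tag{1}$$

Since $\phi_s$ is even and $\phi_s*\phi_s=\phi_{2s}$, Fubini's theorem and Schwarz's inequality give

$$\|D_s\|^2=\int D\,D_{2s}\le\|D\|\,\|D_{2s}\|.\tag{2}$$

Let $k\in\{1,2,4,8,\ldots\}$, and suppose that $\|D\|>4k^{-1/4}$. By (1), the ratio $\rho(s)=\|D_s\|/\|D\|$ satisfies $\rho(1/k)\ge\frac12$. By (2), $\rho(2s)\ge\rho(s)^2$. Doubling $s$ from $1/k$ up to $1$ gives $\rho(1)\ge2^{-k}$. Thus in all cases

$$\|D\|\le\max\{4k^{-1/4},\ 2^k\|D_1\|\}.\tag{3}$$

Because $\tilde\theta$ fits at least as well as $\theta$, the triangle inequality gives $\|D_1\|\le2\|E_n-F_\theta\|$. Now $E_n(x)$ is an average of independent indicators and has mean $F_\theta(x)$. As $\Phi(1-\Phi)\le q$,

$$E\|D_1\|^2\le4\int\operatorname{Var}E_n(x)\,dx=\frac4n\int\Phi(1-\Phi)\le\frac4n.\tag{4}$$

By (3) and (4), $E\|D\|^2\le16/\sqrt k+4^{k+1}/n$. Take the power of 2 with $\frac14\log n<k\le\frac12\log n$, for which $4^k\le n^{\log2}\le n^{0.7}$. □

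The bound on $\|D\|$ in terms of $\|E_n-F_\theta\|$ holds for each sample and for all minimizers at once. The choice of minimizer is therefore immaterial; for a nonmeasurable choice, $E$ may be read as outer expectation. Below, the choice is taken to be measurable.

The only property of $\tilde\theta$ used in the error bound was

$$\|F_{\tilde\theta}-E_n\|\le\|F_\theta-E_n\|.\tag{5}$$

This also holds for a minimizer over any set containing $\theta$.

The next result comes from doubling the order of a derivative instead of a variance. The inequality involved is the classical one of Hardy, Littlewood and Pólya (1934). A weighted recursion of a related kind appears in Jiang and Zhang (2009).

**THEOREM 2.** *Let $\tilde\theta$ satisfy (5), and put $f=F_{\tilde\theta}-F_\theta$. Then $E\|f\|^2\le4/n$. For every integer $m\ge0$ and every $\alpha\in(0,1)$ there is a constant $C_{m,\alpha}$, not depending on $n$ or $\theta$, such that*

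$$E\|f^{(m)}\|^2+E\sup_x|f^{(m)}(x)|^2\le C_{m,\alpha}\,n^{-\alpha}.$$

PROOF. Put $N_j=E\|f^{(j)}\|^2$. By (4), $N_0\le4/n$. For $j\ge1$, $f^{(j)}$ is a difference of two averages of translates of $\phi^{(j-1)}$, so $N_j\le4\|\phi^{(j-1)}\|^2$. The function $f$ and all its derivatives decrease rapidly at infinity. Integrating by parts $j$ times and applying Schwarz's inequality,

$$N_j=\left|E\int f\,f^{(2j)}\right|\le N_0^{1/2}N_{2j}^{1/2}.$$

For $m\ge1$ and $k$ a power of 2, iteration gives $N_m\le N_0^{1-1/k}N_{km}^{1/k}$. Fixing $k$ with $1-1/k\ge\alpha$ bounds the first term. The second is at most $N_m+N_{m+1}$, since $g=f^{(m)}$ satisfies

$$g(x)^2=2\int_{-\infty}^xgg'\le\|g\|^2+\|g'\|^2.\qquad\square$$

For $\alpha<1$ this contains Edelman's Theorem 2, and it places a supremum over $x$ inside the expectation. His statement also admits $\alpha=1$ when $m=0$. The integrated bound for that case is included above. The pointwise bound for that case is not claimed here, and his proof of the pointwise bound likewise treats only $\alpha<1$.

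The supremum makes it possible to evaluate a fitted rule at the observations used to fit it. Under squared error loss, the Bayes rule for the empirical distribution of $a\in R^n$ is

$$t_a(x)=\frac{\sum_ja_j\phi(x-a_j)}{\sum_j\phi(x-a_j)}=x+\frac{F_a''(x)}{F_a'(x)}.$$

For a rule $t$, possibly depending on the data, the average compound risk is

$$R(t,\theta)=\frac1n\sum_{j=1}^nE\{t(X_j)-\theta_j\}^2.$$

Among nonrandom functions $t$ this is the Bayes risk for the prior $G_n$, so it is minimized by $t_\theta$.

**THEOREM 3.** *Fix $M<\infty$, and let $\tilde\theta$ minimize $\|F_a-E_n\|$ over $a\in[-M,M]^n$. Then*

$$\lim_{n\to\infty}\ \sup_{\theta\in[-M,M]^n}|R(t_{\tilde\theta},\theta)-R(t_\theta,\theta)|=0.$$

PROOF. Condition (5) holds. With $f$ as in Theorem 2, the formula for $t_a$ gives

$$F_\theta'(x)\{t_{\tilde\theta}(x)-t_\theta(x)\}=f''(x)-\{t_{\tilde\theta}(x)-x\}f'(x).$$

Both rules take values in $[-M,M]$. Their losses at $X_j$ therefore differ by at most $4M|t_{\tilde\theta}(X_j)-t_\theta(X_j)|$, and also by at most $4M^2$.

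Fix $L>0$. For $|x|\le M+L$ we have $F_\theta'(x)\ge\phi(2M+L)$ and $|t_{\tilde\theta}(x)-x|\le2M+L$. Also $\Pr(|X_j|>M+L)\le2\Phi(-L)$. Hence

$$|R(t_{\tilde\theta},\theta)-R(t_\theta,\theta)|\le\frac{4M}{\phi(2M+L)}\,E\{\sup|f''|+(2M+L)\sup|f'|\}+8M^2\Phi(-L).$$

By Theorem 2, the first term tends to 0 as $n\to\infty$, uniformly in $\theta$. Now let $L\to\infty$. □

## 3. Discussion.

The whole deconvolution step in Theorem 1 consists of (1), (2) and the squaring that leads to (3). It needs only the triangle inequality, Schwarz's inequality and the fact that variances add under normal convolution. Characteristic functions, Plancherel's identity and the division into frequency ranges have all been removed. Identifiability of normal mixtures is not assumed either: if $D_1=0$, letting $k\to\infty$ in (3) gives $D=0$.

The proof also accounts for the rate. An error of size $\varepsilon$ keeps half its norm under smoothing with variance of order $\varepsilon^4$. It therefore keeps a fraction at least $e^{-C/\varepsilon^4}$ at variance 1. Comparing this with the sampling error $n^{-1/2}$ gives $\varepsilon^2$ of order $1/\sqrt{\log n}$.

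The constants were chosen for brevity, and the leading one is larger than that produced by Edelman's calculation. He also remarks that his method extends to certain other location families with nonvanishing characteristic function. The present argument uses the fact that the normal density is a $k$-fold convolution of an even density, and it does not cover that wider class.
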